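\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lref}{\lambda_{\mathrm{ref}}}
\newcommand{\dref}{\delta_{\mathrm{ref}}}
\newcommand{\KL}{\operatorname{KL}}

\title{The Bouncy Particle Sampler is Chaotic unless its Target is Spherically Symmetric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a trajectory of the Bouncy Particle Sampler, simulated by thinning with fixed random numbers, depends exponentially on its starting point. For a smooth confining Morse potential in any dimension $d\geq2$, we prove that the top Lyapunov exponent of the sampler without refreshment vanishes almost everywhere if and only if the target is spherically symmetric. If the potential is analytic and not spherically symmetric, as for every anisotropic Gaussian, the exponent is positive almost everywhere. Positivity persists under rare autoregressive refreshments and under isometric refreshments of any rate. The proof needs no ergodicity and rests on a reflection group generated by grazing bounces.
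\end{abstract}

\section{Introduction}

Samplers built on piecewise-deterministic Markov processes \cite{Davis} explore a distribution $\pi\propto e^{-U}$ by following a flow and changing velocity at random times. Well-known examples are the Zig-Zag process \cite{BFR} and the Bouncy Particle Sampler (BPS) \cite{PW,BVD}. In the BPS, a particle moves along straight lines and is reflected off the level sets of $U$. It is a billiard whose table is drawn anew for every collision.

In his study of cores for these processes, Holderrieth \cite{Hol} considers the Jacobian $J_t$ of the composition of flows and jump maps, with the jump times held fixed. His Gr\"onwall-Jacobi inequality states that $\|J_t\|\leq e^{Lt}$ if the vector field is $L$-Lipschitz and the jump maps are $1$-Lipschitz. For the coordinate flips of the Zig-Zag process one even has $\|J_t\|\leq 1+t$. The BPS is listed among the examples of \cite{Hol}, but a bounce is an isometry only as a map of the velocity. The mirror turns with the position, and its derivative is unbounded near a mode, so neither bound applies. How does $J_t$ grow for the BPS? The question has a concrete meaning, because $J_t$ is the derivative of the output of the thinning algorithm with respect to its starting point. The answer is not clear even for Gaussians, where each of the tables is an ellipsoid and hence integrable.

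This work answers the question for smooth potentials with isolated critical points and a nondegenerate local minimum. Without refreshment, $J_t$ grows at most quadratically if $U$ is spherically symmetric. For every other $U$ it grows exponentially with positive probability, and almost surely if $U$ is analytic (Theorem \ref{thm:main}). Exponential growth survives refreshments that contract volume slowly enough (Theorem \ref{thm:ref}). To our knowledge, the Lyapunov exponent of the BPS has not been studied before.

Our starting point is the principle that vanishing exponents force an invariant family of measures. It goes back to Furstenberg \cite{Fur}, and its entropy proof to Ledrappier \cite{Led} and Baxendale \cite{Bax}; see also \cite{AV}. Applications to fluid models \cite{BBP} and to randomly split vector fields \cite{AMM} exclude such a family by means of the strong Feller property and controllability or bracket conditions. The closest result to ours is due to Del Magno, Lopes Dias and Gaiv\~ao \cite{DLG}. They show that a two-dimensional convex billiard map with additive noise has zero exponents exactly when the table is a disk, which is a random counterpart of Bialy's rigidity theorem \cite{Bia}. In the BPS without refreshment no noise is added to the state. Only the bounce times are random, the dimension is arbitrary, and the process can be reducible \cite{BVD}. We therefore use a different mechanism. A bounce tangent to a level set fixes the state but acts as a reflection on its tangent space. We show that zero exponents force an identity between any three nearby reflections, and that this identity is a perturbed heat equation for the non-radial part of $U$.

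Section \ref{sec:def} introduces the process and its exponent. Section \ref{sec:entropy} proves an entropy inequality, and Section \ref{sec:grazing} derives the identity between reflections. In Section \ref{sec:rigid} we find all potentials that satisfy it. Section \ref{sec:main} combines these steps into the main theorems, and Section \ref{sec:app} returns to bounds of Gr\"onwall-Jacobi type.

\section{The Bouncy Particle Sampler and its Jacobian}
\label{sec:def}

The following assumption is in force throughout.

\begin{assumption}
\label{ass}
Let $d\geq2$ and $U\in C^\infty(\R^d)$, with $U(q)\to\infty$ as $|q|\to\infty$ and
\[
\int\bigl(1+|\nabla U|+\|\nabla^2U\|\bigr)e^{-U}\,dq<\infty .
\]
The critical points of $U$ are isolated, and $\nabla^2U$ is positive definite at one of them.
\end{assumption}

For a confining potential, the last sentence holds whenever $U$ is strongly convex or, more generally, a Morse function. We call $U$ \emph{spherically symmetric} if it is a function of $|q-q_*|$ for some $q_*$. For $z=(q,p)\in\R^{2d}$ put
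\[
\varphi_t(z)=(q+tp,p),\qquad a(z)=\ip{\nabla U(q)}{p},\qquad
R(z)=\Bigl(q,\;p-2a(z)\frac{\nabla U(q)}{|\nabla U(q)|^2}\Bigr).
\]
The bounce $R$ is a smooth involution of $\{\nabla U\neq0\}$ with $a\circ R=-a$ and $|\det DR|=1$.

\begin{definition}[BPS]
Take a unit-rate Poisson process on $(0,\infty)^2$. The process $Z_t$ starts at $z$ and follows $\varphi$. At a Poisson point $(t,u)$ it jumps to $R(Z_{t-})$ if $u<a(Z_{t-})$. In addition, the velocity is refreshed at the times of an independent Poisson process $N_t$ of rate $\lref\geq0$, with independent noise and by one of two rules:
\begin{enumerate}
\item \emph{autoregressive}: $p\mapsto\alpha p+\sqrt{1-\alpha^2}\,\xi$ with $\xi\sim\mathcal N(0,I_d)$ and $0<\alpha<1$;
\item \emph{isometric}: $p\mapsto Op$ with $O$ uniform on the orthogonal group. In this case we set $\alpha=1$.
\end{enumerate}
If $\lref=0$ we speak of the \emph{pure} BPS and write $\E^0$ for expectations. We put $\dref=\frac12\lref\log(1/\alpha)$.
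\end{definition}

The speed is constant between refreshments, so there is no explosion. The measure $\mu=\pi\otimes\mathcal N(0,I_d)$ is invariant \cite{BVD,DGM}. Indeed, a path of the pure BPS has the same density as its time reversal because $\int_0^t(a_+-a_-)(Z_s)\,ds=U(q_t)-U(q_0)$, and refreshments preserve $\mu$. Unless stated otherwise, $Z_0\sim\mu$.

Let $T_1<\dots<T_k\leq t$ be the jump times and $R^1,\dots,R^k$ the maps applied at them. As in \cite{Hol}, we hold the times fixed and define
\[
J_t=D\bigl(\varphi_{t-T_k}\circ R^k\circ\dots\circ R^1\circ\varphi_{T_1}\bigr)(z).
\]
Only finitely many Poisson points matter up to time $t$ for starting points near a given $z$, and almost surely none of them satisfies $u=a(Z_{t-})$. All decisions are therefore locally constant, and $J_t$ is almost surely the derivative of $z\mapsto Z_t$ at $z$.

\begin{lemma}[Lyapunov exponent]
There is a measurable function $\chi\geq-\dref$ such that $t^{-1}\log\|J_t\|\to\chi(Z_0)$ almost surely and in $L^1$. For every $t$, we have $\chi(Z_t)=\chi(Z_0)$ almost surely.
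\end{lemma}

\begin{proof}
With $n=\nabla U/|\nabla U|$ we have
\[
DR=\begin{pmatrix}I&0\\B&I-2nn^T\end{pmatrix},\qquad
Bx=-2\ip{p}{n}\,Dn\,x-2\ip{p}{Dn\,x}\,n .
\]
Since $Dn\,x\perp n$, it follows that $\|B\|\leq2|p|\,\|\nabla^2U\|/|\nabla U|$, so
\begin{equation}
\label{eq:B}
a_+\|B\|\leq2|p|^2\|\nabla^2U\| .
\end{equation}
Now $\log\|DR\|\leq\|B\|$ and $\|D\varphi_t\|\leq e^t$, and refreshments have derivative of norm one. Hence $\sup_{s\leq t\leq1}\log_+\|J_tJ_s^{-1}\|$ is integrable. Moreover,
\begin{equation}
\label{eq:det}
\|J_t\|^{2d}\geq|\det J_t|=\alpha^{dN_t}.
\end{equation}
Kingman's theorem \cite{Kin} gives a shift-invariant limit that is at least $-\dref$. By the Markov property and L\'evy's zero-one law, a shift-invariant variable is almost surely a function of $Z_0$.
\end{proof}

\begin{lemma}[Spherical targets]
\label{lem:radial}
If $U$ is spherically symmetric, the pure BPS satisfies $\|J_t\|=O(t^2)$ almost surely.
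\end{lemma}

\begin{proof}
Let $q_*=0$. Where $q$ and $p$ are linearly independent, use the coordinates $(y,p,\tau)$ given by $q=y+\tau p$ and $y\perp p$. The flow translates $\tau$. A bounce replaces $\tau$ by $-\tau$ and rotates $y$ and $p$ in their plane by $2\arctan(\tau\omega)$, where $\omega=|p|/|y|$ is conserved. A composition with $k$ bounces at fixed times thus maps $\tau$ to $\pm\tau+c$ with $|c|\leq t$, and rotates $(y,p)$ by
\[
\sum_{j=1}^k2\arctan\bigl((\pm\tau+c_j)\omega\bigr)
\]
for constants $c_j$. The derivatives of each summand in $\tau$ and $\omega$ are bounded by $2\omega$ and $1/\omega$. Hence $\|J_t\|\leq C(z)(1+t)(1+k)$. Since $a_+\in L^1(\mu)$, the ergodic theorem gives $k=O(t)$.
\end{proof}

\section{An entropy inequality}
\label{sec:entropy}

In this section we adapt the entropy method of \cite{Led,Bax,AV}. We include the proof because we need a version that is quantitative and does not assume ergodicity.

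Let $\F$ be the compact manifold of complete flags $F_1\subset\dots\subset F_{2d}=\R^{2d}$, and let $m$ be its rotation-invariant probability measure. An invertible matrix $M$ acts on $\F$ and on measures on $\F$. The Jacobian determinant $j(M,\cdot)>0$ of this action with respect to $m$ satisfies
\begin{equation}
\label{eq:j}
|\log j(M,\cdot)|\leq C_d\log\bigl(\|M\|\|M^{-1}\|\bigr)\leq C_d\bigl(2d\log\|M\|-\log|\det M|\bigr).
\end{equation}
Indeed, scalars and orthogonal matrices preserve $m$, so we may take $M=e^{G}$ with $G$ diagonal and $\|G\|\leq\log(\|M\|\|M^{-1}\|)$. The vector field induced by $G$ on $\F$ has divergence bounded by $C_d\|G\|$.

Call a Borel set $A\subset\R^{2d}$ \emph{invariant} if $\mu(A)>0$ and $1_A(Z_t)=1_A(Z_0)$ almost surely for each $t$. Then $\mu_A=\mu(\cdot\mid A)$ is an invariant measure. Conditioning on the absence of refreshments shows that $A$ is also invariant for the pure BPS. Conditioning on the absence of all jumps shows that $1_A\circ\varphi_t=1_A$ almost everywhere. With $\KL$ denoting relative entropy, define
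\[
h(A)=\inf_{\nu,\nu'}\ \E^0_{\mu_A}\KL\bigl(J_1\nu_{Z_0}\,\big|\,\nu'_{Z_1}\bigr),
\]
where $\nu,\nu'$ range over probability kernels from $A$ to $\F$. This number depends only on $U$ and $A$.

\begin{proposition}
\label{prop:entropy}
Every invariant set $A$ satisfies $\displaystyle\int\chi\,d\mu_A+\dref\geq\frac{e^{-\lref}}{2dC_d}\,h(A)$.
\end{proposition}

\begin{proof}
Let $Z_0\sim\mu_A$, let $X_0\sim m$ be independent of the process, and put $X_n=J_nX_0$. Let $\nu^n_z=f_n(z,\cdot)\,m$ be the law of $X_n$ given $Z_n=z$, and let $H_n=\E\log f_n(Z_n,X_n)$. Then $H_0=0$, and $0\leq H_n\leq\E\KL(J_nm\,|\,m)<\infty$ by convexity and \eqref{eq:j}.

Put $M_n=J_{n+1}J_n^{-1}$. By the Markov property, the law of $X_{n+1}$ given $Z_n$ and the noise on $(n,n+1]$ is $M_n\nu^n_{Z_n}$. Its density at $X_{n+1}$ is $f_n(Z_n,X_n)/j(M_n,X_n)$. Therefore
\[
\E\KL\bigl(M_n\nu^n_{Z_n}\,\big|\,\nu^{n+1}_{Z_{n+1}}\bigr)=H_n-H_{n+1}-\E\log j(M_n,X_n).
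\]
Restricting to the event that no refreshment occurs in $(n,n+1]$, we see that the left side is at least $e^{-\lref}h(A)$. Summing over $n<k$ gives $ke^{-\lref}h(A)\leq-\E\log j(J_k,X_0)$. Now apply \eqref{eq:j} and \eqref{eq:det}, divide by $k$, and let $k\to\infty$.
\end{proof}

Write $R_r=\varphi_{-r}\circ R\circ\varphi_r$. This is a volume-preserving involution, defined almost everywhere.

\begin{lemma}
\label{lem:family}
If $A$ is invariant and $h(A)=0$, there is a measurable family of measures $\nu_w$ on $\F$, of total mass $1_A(w)$, such that
\begin{equation}
\label{eq:inv}
DR_r(w)\,\nu_w=\nu_{R_r(w)}\quad\text{for almost all }(w,r)\in\R^{2d}\times(0,1).
\end{equation}
\end{lemma}

\begin{proof}
Take a minimizing sequence $(\nu^k,\nu'^k)$. Along a subsequence it converges weakly$^*$ in the dual of $L^1(\mu_A;C(\F))$ to a pair of probability kernels $(\nu,\nu')$. For $f\in C(\F)$ and a bounded random variable $W$, Pinsker's inequality gives
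\[
\E^0_{\mu_A}\Bigl[W\int f(J_1x)\,\nu^k_{Z_0}(dx)\Bigr]-\E^0_{\mu_A}\Bigl[W\int f(x)\,\nu'^k_{Z_1}(dx)\Bigr]\to0 .
\]
Conditioning on $Z_0$ and on $Z_1$, respectively, shows that both terms are weakly$^*$ continuous in the kernel. Hence $J_1\nu_{Z_0}=\nu'_{Z_1}$ almost surely. Extend both kernels by zero outside $A$. The identity then holds for the pure BPS started from $\mu$.

From every $w$, the path with no bounce in $[0,1]$ has positive probability. So $\nu'_{\varphi_1(w)}=D\varphi_1\,\nu_w$ for almost all $w$. The path with a single bounce at time $r$ has positive density when $a(\varphi_r(w))>0$, and it is described by the map $\varphi_1\circ R_r$. Comparing the two cases gives \eqref{eq:inv} where $a\circ\varphi_r>0$. The involution $R_r$ exchanges this set with $\{a\circ\varphi_r<0\}$, and $\{a=0\}$ is null.
\end{proof}

\section{Grazing bounces and reflections}
\label{sec:grazing}

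We now draw a pointwise conclusion from \eqref{eq:inv}. The \emph{grazing states} form the hypersurface
\[
\Sigma=\bigl\{(q,p):\ \nabla U(q)\neq0,\ a(q,p)=0,\ \ip{p}{\nabla^2U(q)p}\neq0\bigr\}.
\]
It is fixed pointwise by $R$ and transversal to the flow. Near a point of $\Sigma$, let $\tau(w)$ be the small time for which $\varphi_{-\tau(w)}(w)\in\Sigma$, and write $(y,p)$ for this grazing state. The function $\tau$ is smooth and $\tau\circ\varphi_s=\tau+s$. Define the vector field
\[
Y(w)=\frac{\ip{p}{\nabla^2U(y)p}}{|\nabla U(y)|^2}\,\bigl(\tau(w)\nabla U(y),\nabla U(y)\bigr).
\]
On $\Sigma$ we have $da=\ip{p}{\nabla^2U\,p}\,d\tau$, so $DR=I-2Y\otimes d\tau$ and $d\tau(Y)=1$. Both $Y$ and $d\tau$ are invariant under the flow. Hence
\begin{equation}
\label{eq:refl}
DR_r(w)=I-2\,Y(w)\otimes d\tau(w)\quad\text{for }r=-\tau(w).
\end{equation}

Fix $z\in\Sigma$. For small $s$, the map $\Phi_s=R\circ\varphi_s$ sends $z$ to a new line, which has its own grazing state. We pull the reflection \eqref{eq:refl} of that line back to $z$:
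\[
e_s=D\Phi_s(z)^{-1}Y(\Phi_s(z)),\qquad \ell_s=d(\tau\circ\Phi_s)(z),\qquad \sigma_s=I-2\,e_s\otimes\ell_s .
\]
Here $\ell_s(e_s)=1$, $e_0=-Y(z)$ and $\ell_0=-d\tau(z)$.

\begin{definition}
The state $z\in\Sigma$ is \emph{twisted} if
\[
\D(z;s,t)=\ell_0(e_s)\,\ell_s(e_t)\,\ell_t(e_0)-\ell_0(e_t)\,\ell_t(e_s)\,\ell_s(e_0)
\]
has a nonzero Taylor coefficient at $(s,t)=(0,0)$. Let $\mathcal O=\{\varphi_r(z): z\text{ twisted},\ r\in\R\}$.
\end{definition}

We will use two properties of this notion.
\begin{enumerate}
\item[(P1)] By implicit differentiation, each Taylor coefficient of $\D((q,p);\cdot,\cdot)$ is a universal polynomial in $p$ and finitely many derivatives of $U$ at $q$, divided by a power of $|\nabla U|^2\ip{p}{\nabla^2U\,p}$. In particular, $\mathcal O$ is open.
\item[(P2)] We have $8\D=\operatorname{tr}(\sigma_0\sigma_t\sigma_s-\sigma_0\sigma_s\sigma_t)$. Hence being twisted is preserved by similarities of $\R^d$ and by rescaling $p$. It is also preserved when $U$ is replaced by $\phi\circ U$ with $\phi'>0$, which changes none of $\Sigma$, $\tau$ and $R$.
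\end{enumerate}

\begin{lemma}
\label{lem:algebra}
Let $S$ be an interval around $0$ such that $\ell_s(e_t)\neq0$ for $s,t\in S$. If the reflections $\sigma_s$, $s\in S$, preserve a common probability measure on $\F$, then $\D(z;s,t)=0$ for all $s,t\in S$.
\end{lemma}

\begin{proof}
Let $W=\operatorname{span}\{e_s\}$, $W_0=W\cap\bigcap_s\ker\ell_s$ and $V=W/W_0$. The $\sigma_s$ act on $V$ as reflections and generate a group $G$ of matrices of determinant $\pm1$. This action is irreducible: a nonzero invariant subspace contains a vector $w$ with some $\ell_s(w)\neq0$, hence it contains $e_s$, hence every $e_t$.

For a flag $(F_i)$, the images of $F_i\cap W$ in $V$ grow by at most one dimension at a time, so exactly one line occurs among them. This defines an equivariant Borel map from $\F$ to the projective space of $V$. Thus $G$ preserves a probability measure on that space. By Furstenberg's lemma (\cite{Fur}; see \cite[Section 3.2]{Zim}), such a group is either bounded or permutes a finite nonempty family of nonzero proper subspaces.

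In the first case $G$ preserves an inner product. In the second, let $V_1$ belong to the family. By continuity, $V_2=\sigma_sV_1$ does not depend on $s$. The subspaces $V_1\cap V_2$ and $V_1+V_2$ are invariant, so $V=V_1\oplus V_2$. Then $\dim V-2=\operatorname{tr}\sigma_s|_V=0$. In an adapted basis, each $\sigma_s$ is an antidiagonal involution and preserves the quadratic form $x_1x_2$.

In both cases $G$ preserves a nondegenerate symmetric form $Q$. From $Q(e_s,w)=Q(\sigma_se_s,\sigma_sw)$ we get $Q(e_s,w)=Q(e_s,e_s)\,\ell_s(w)$, and so $Q(e_s,e_s)\neq0$. Substituting $\ell_s(e_t)=Q(e_s,e_t)/Q(e_s,e_s)$ gives $\D=0$.
\end{proof}

\begin{proposition}
\label{prop:twist}
If $A$ is invariant and $h(A)=0$, then $\mu(A\cap\mathcal O)=0$.
\end{proposition}

\begin{proof}
Let $\nu$ be given by Lemma \ref{lem:family}. Grazing bounces form a null set, so we first show that they too preserve $\nu$: for almost every $w$,
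\begin{equation}
\label{eq:fix}
DR_r(w)\,\nu_w=\nu_w\quad\text{for all }r\in(0,1)\text{ with }\varphi_r(w)\in\Sigma .
\end{equation}
The pairs $(w,r)$ in question form countably many graphs of smooth functions $r(w)$ over closed balls $K$. Fix one graph and put $\Theta_\delta(w)=R_{r(w)+\delta}(w)$. Then $\Theta_\delta\to\mathrm{id}$ in $C^1(K)$ as $\delta\to0$. Approximation by continuous functions shows that $g\circ\Theta_\delta\to g$ in $L^1(K)$ for every bounded measurable $g$. We apply this to $g(w)=\int f\,d\nu_w$, with $f$ in a countable dense subset of $C(\F)$. By Fubini's theorem, for almost every small $\delta$, \eqref{eq:inv} holds at $(w,r(w)+\delta)$ for almost every $w\in K$. Letting $\delta\to0$ along such values proves \eqref{eq:fix}.

By Fubini's theorem again, almost every $w\in A$ has the following property: for almost every $r'\in(0,1)$, \eqref{eq:inv} holds at $(w,r')$ and \eqref{eq:fix} holds at $R_{r'}(w)$. Take such a $w$ and suppose that $z=\varphi_r(w)\in\Sigma$ with $r\in(0,1)$. Put $\eta=D\varphi_r\,\nu_w$. For almost every small $s$, the state $w'=R_{r+s}(w)$ satisfies
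\[
\varphi_{r+s}(w')=\Phi_s(z),\qquad D\varphi_{r+s}\,\nu_{w'}=D\Phi_s(z)\,\eta .
\]
The line of $w'$ meets $\Sigma$ at time $r+s-\tau(\Phi_s(z))\in(0,1)$. By \eqref{eq:fix} and \eqref{eq:refl}, the measure $D\Phi_s(z)\eta$ is preserved by $I-2Y\otimes d\tau$, evaluated at $\Phi_s(z)$. In other words, $\sigma_s\eta=\eta$. By continuity this holds for all small $s$, so $z$ is not twisted by Lemma \ref{lem:algebra}.

Thus almost no $w\in A$ flows into a twisted state at a time in $(0,1)$. Since $A$ is flow-invariant up to null sets, the same holds for all times.
\end{proof}

\section{Potentials without twisted states}
\label{sec:rigid}

The aim of this section is to show that only spherically symmetric potentials have no twisted states. We start with a convenient frame for quadratic potentials.

Let $U(q)=\frac12\ip{q}{\Lambda q}$ with $\Lambda$ positive definite, and take a plane spanned by two orthogonal eigenvectors. By (P2) we may assume $\Lambda=\operatorname{diag}(1,k)$ on this plane. The states with $q,p$ in the plane and $|p|=1$ form a three-dimensional manifold. It is preserved by $\varphi_t$ and $R$, and $Y$ is tangent to it, so $\D$ can be computed there.

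Let $\iota$ be the rotation by $\pi/2$. Identify $(w,c)\in\R\times\R^2$ with the tangent vector $(\iota(wq-c),\,w\,\iota p)$, so that $\hat x=(1,x)$ is the infinitesimal rotation about the point $x$. In this frame $D\varphi_t=I$. A bounce at $q$ changes the angle $\theta$ of $p$ into $2\vartheta(q)+\pi-\theta$, where $\vartheta(q)$ is the angle of $\Lambda q$. Since $d\vartheta_q(\iota x)=k\ip{q}{x}/|\Lambda q|^2$, the matrix of $DR$ is
\[
S_q=I-2\,\hat q\otimes\beta_q,\qquad \beta_q(w,c)=w-\frac{k\ip{q}{wq-c}}{|\Lambda q|^2}.
\]
For $z=(y,p)\in\Sigma$, put $x=y+sp$. Let $p'$ be the velocity after a bounce at $x$, and let $y'$ be the grazing position of the outgoing line. Then $\sigma_0=S_y$ and $\sigma_s=S_xS_{y'}S_x$. As $\D$ depends only on these reflections, we may compute it from the pairs
\begin{equation}
\label{eq:pairs}
(e_0,\ell_0)=(\hat y,\beta_y),\qquad (e_s,\ell_s)=(S_x\hat y',\ \beta_{y'}\circ S_x).
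\end{equation}

\begin{lemma}[Gaussians]
\label{lem:gauss}
If $\frac12\ip{q}{\Lambda q}$ has no twisted states, then $\Lambda$ is a multiple of the identity.
\end{lemma}

\begin{proof}
Take $y=(0,\delta)$ and $p=(1,0)$ with $\delta>0$. By \eqref{eq:pairs}, $\D$ is a rational function of $(s,t)$. Its Taylor series at the origin vanishes, so it vanishes identically. Suppose that $b=1-2k\neq0$, fix $s\neq0$, and let $\delta\to0$. Then $x=(s,\delta)$ and
\[
p'=\bigl(-1+O(\delta^2),\ -2k\delta/s+O(\delta^3)\bigr),\qquad y'=x+(s+O(\delta^2))\,p' .
\]
So $y'_2=b\delta+O(\delta^3)$, and $\ip{\Lambda y'}{p'}=0$ gives $y'_1=-2k^2b\,\delta^2/s+O(\delta^4)$. In the coordinates $(w,c_1,c_2/\delta)$ we obtain
\begin{align*}
\hat y&\to(1,0,1), & \beta_y&\to\bigl(1-\tfrac1k,\ 0,\ \tfrac1k\bigr),\\
\hat x&\to(1,s,1), & \beta_x&\to\bigl(1-k,\ \tfrac ks,\ 0\bigr),\\
\hat y'&\to(1,0,b), & \beta_{y'}&\to\bigl(1-\tfrac1k,\ -\tfrac{2k}{bs},\ \tfrac1{kb}\bigr).
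\end{align*}
Hence $\beta_x(\hat y')\to1-k$ and $\beta_{y'}(\hat x)\to(3-4k)/b$. It follows that
\[
e_s\to\bigl(2k-1,\ 2(k-1)s,\ -1\bigr),\qquad
b\,\ell_s\to\Bigl(\frac{(k-1)(1+4k-8k^2)}{k},\ \frac{8k(k-1)}{s},\ \frac1k\Bigr).
\]
In the limit, $\ell_0(e_s)=2k-3$ and $b\,\ell_s(e_0)=12k-8k^2-3$, while $\ell_s(e_t)=1+16k(k-1)^2(t/s-1)/b$. Therefore
\[
0=\lim_{\delta\to0}\D=\frac{16k(k-1)^2(2k-3)(12k-8k^2-3)}{b^2}\Bigl(\frac ts-\frac st\Bigr).
\]
So either $k=1$ or $k\in\{\frac12,\frac32,\frac{3+\sqrt3}{4},\frac{3-\sqrt3}{4}\}$. Exchanging the two axes gives the same alternative for $1/k$. No element of this set has its reciprocal in the set. Hence $k=1$.
\end{proof}

Next we linearize around the isotropic Gaussian. Let $\kappa(z)$ be the coefficient of $s^3t^2$ in $\D(z;s,t)$. By (P1) it involves derivatives of the potential up to some fixed order $N$.

\begin{lemma}[Linearization]
\label{lem:lin}
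There are $\varepsilon,C>0$ with the following property. Let $y,p$ be orthonormal, and let $(r,\theta)$ be polar coordinates in their plane, oriented from $y$ to $p$. Let $v$ be smooth near $y$, with all derivatives of order $0,\dots,N$ at $y$ bounded by $\varepsilon'\leq\varepsilon$. Let $p_v$ be the projection of $p$ onto the orthogonal complement of $y+\nabla v(y)$. Then, for the potential $\frac12|q|^2+v$,
\[
\bigl|\kappa(y,p_v)+2\,(\partial_\theta^2+2-r\partial_r)\,\partial_\theta^3v\,(y)\bigr|\leq C\varepsilon'^2 .
\]
\end{lemma}

\begin{proof}
By (P1), $\kappa(y,p_v)$ is a smooth function of the $N$-jet of $v$ at $y$, near the zero jet. By Taylor's formula and rotation invariance, it is enough to expand it to first order in $\eta$ for the potentials $\frac12|q|^2+\eta v$.

For a state $(x,p)$ with grazing position $y$, subtracting $a(y,p)=0$ from $a(x,p)$ gives
\[
a(x,p)=\tau(x,p)|p|^2+\eta\ip{\nabla v(x)-\nabla v(y)}{p}.
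\]
Add the same equation at $R(x,p)=(x,p')$ and use $a\circ R=-a$. This yields $\tau+\tau\circ R=\eta\psi+O(\eta^2)$, also after differentiation, where
\[
|p|^2\psi(x,p)=\ip{\nabla v(y)}{p}+\ip{\nabla v(y')}{p'}-\ip{\nabla v(x)}{p+p'}
\]
and $y,y',p'$ are computed at $\eta=0$. With $\psi_s=\psi\circ\varphi_s$ we get $\ell_s=\ell_0+\eta\,d\psi_s+O(\eta^2)$. Since $\ell_s(e_s)=1$, up to errors $O(\eta^2)$,
\[
\ell_0(e_s)=1-\eta\,d\psi_s(e_s),\quad \ell_s(e_t)=1+\eta\,(d\psi_s-d\psi_t)(e_t),\quad \ell_t(e_0)=1+\eta\,d\psi_t(e_0).
\]
Consequently
\begin{equation}
\label{eq:lin}
\D=\eta\bigl[d\psi_s(e_t-e_0)-d\psi_t(e_s-e_0)\bigr]+O(\eta^2),
\end{equation}
where the bracket is evaluated at $\eta=0$.

Use the frame above with $k=1$. Let $y$ have polar angle $\theta$, so that $p=\iota y$, and write $s=\tan\gamma$. Then $x$ and $y'$ have polar coordinates $(1/\cos\gamma,\theta+\gamma)$ and $(1,\theta+2\gamma)$. Moreover $p'=\iota y'$ and $y+y'=2\cos^2\!\gamma\;x$. The field $Y$ equals $-\hat y$ on the incoming line and $-\hat y'$ on the outgoing line, and $\beta_x(\hat y')=\cos^2\gamma$. Thus
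\[
e_s=-S_x\hat y'=(1-2\sin^2\gamma,\ y),\qquad e_s-e_0=-\frac{2s^2}{1+s^2}\,\hat0 .
\]
The vector $\hat0$ rotates the state about the origin, so $d\psi_s(\hat0)=\partial_\theta\psi_s$. Writing $v_\theta=\partial_\theta v$, we find
\begin{align*}
\psi_s&=v_\theta(1,\theta)+v_\theta(1,\theta+2\gamma)-2\cos^2\!\gamma\;v_\theta(1/\cos\gamma,\ \theta+\gamma)\\
&=\gamma^2g(\theta+\gamma)+O(\gamma^4)=s^2g(\theta)+s^3g'(\theta)+O(s^4),
\end{align*}
where $g=(\partial_\theta^2+2-r\partial_r)v_\theta$ at $r=1$. The coefficient of $s^3t^2$ in the bracket of \eqref{eq:lin} is therefore $-2g''(\theta)$.
\end{proof}

The operator in Lemma \ref{lem:lin} is a heat operator with time $\log r$. Its forward direction points away from the mode, which lets us propagate symmetry outwards.

\begin{proposition}[Rigidity]
\label{prop:rigid}
If $U$ has no twisted states, then $U$ is spherically symmetric.
\end{proposition}

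\begin{proof}
Place the nondegenerate local minimum at $0$, with $U(0)=0$. The potentials $\rho^{-2}U(\rho\,\cdot)$ have no twisted states by (P2). As $\rho\to0$ they converge, locally and with all derivatives, to $\frac12\ip{q}{\nabla^2U(0)q}$. Projecting the velocity approximates every grazing state of the limit by grazing states of these potentials. So the limit has no twisted states, by (P1). By Lemma \ref{lem:gauss} and (P2), we may assume $\nabla^2U(0)=I$.

Suppose that $U$ is not radial, and let $r_0\in[0,\infty)$ be the largest radius such that $U$ is radial on the closed ball $B_{r_0}$. By Whitney's theorem on even functions \cite{Whi}, the mean of $U$ over the sphere of radius $r$ is $\phi(r^2/2)$ with $\phi$ smooth. We have $\phi'(0)=1$, and $\phi'>0$ on $[0,r_0^2/2]$ because critical points are isolated. Hence
\[
u=\phi^{-1}\circ U-\tfrac12|q|^2
\]
is smooth near $B_{r_1}$ for some $r_1>r_0$. It is $O(|q|^3)$ and vanishes on $B_{r_0}$. It also has a zero on every sphere around $0$ in $B_{r_1}$, since $U$ attains its mean there. Put
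\[
u_\rho(q)=\rho^{-2}u(\rho q),\qquad m_k(r)=\sup_{0<\rho\leq r}\|u_\rho\|_{C^k(B_1)} .
\]
For each $k$ we have $m_k(r)\leq C_kr$, and $m_k(r)\to0$ as $r\downarrow r_0$. Decrease $r_1>r_0$ so that $m_N(r_1)\leq\varepsilon$.

Fix a plane through $0$ with polar coordinates $(\rho,\theta)$, and set $G=\rho^{-2}\partial_\theta^3u$. By (P2), $\kappa$ vanishes for $\frac12|q|^2+u_\rho$. Lemma \ref{lem:lin} with $v=u_\rho$ gives
\[
|\rho\,\partial_\rho G-\partial_\theta^2G|\leq C\,m_N(\rho)^2,\qquad 0<\rho\leq r_1 .
\]
The interpolation inequality $\|v\|_{C^N(B_1)}^2\leq C\|v\|_{C^0(B_1)}\|v\|_{C^{2N}(B_1)}$ \cite[Theorem A.5]{Hor} bounds the right side by $C\rho\,m_0(\rho)$. Since $G\to0$ uniformly as $\rho\to0$, the maximum principle for the heat equation on the circle yields
\[
\sup_\theta|G(r,\theta)|\leq C\int_0^rm_0(\rho)\,d\rho ,
\]
with $C$ independent of the plane. The oscillation of a $2\pi$-periodic function is at most a constant times the supremum norm of its third derivative. Each point of a sphere lies on a great circle through a zero of $u$. Hence
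\[
m_0(r)=\sup_{0<|q|\leq r}\frac{|u(q)|}{|q|^2}\leq C\int_0^rm_0(\rho)\,d\rho,\qquad r\leq r_1 .
\]
By Gr\"onwall's inequality $m_0(r_1)=0$. So $U$ is radial on $B_{r_1}$, which contradicts the choice of $r_0$.
\end{proof}

\section{Lyapunov exponents of the BPS}
\label{sec:main}

We can now prove the main results. We begin with the pure BPS, for which $\chi\geq0$.

\begin{theorem}
\label{thm:main}
Consider the pure BPS under Assumption \ref{ass}.
\begin{enumerate}
\item $\chi=0$ almost everywhere if and only if $U$ is spherically symmetric.
\item If $U$ is real-analytic and not spherically symmetric, then $\chi>0$ almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
The symmetric case is Lemma \ref{lem:radial}. Let $U$ not be spherically symmetric. By Proposition \ref{prop:rigid}, the open set $\mathcal O$ is nonempty. The set $A=\{\chi=0\}$ is either null or invariant. In the second case $h(A)=0$ by Proposition \ref{prop:entropy}, and $\mu(A\cap\mathcal O)=0$ by Proposition \ref{prop:twist}. In both cases
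\begin{equation}
\label{eq:pos}
\chi>0\quad\text{almost everywhere on }\mathcal O,
\end{equation}
which proves the first claim.

For analytic $U$ we show that $\mathcal O$ has full measure. Let $\Gamma$ be the hypersurface $\{a=0,\ \nabla U\neq0\}$. Choose a Taylor coefficient of $\D$ that does not vanish identically, and let $P$ be its numerator in (P1) multiplied by $\ip{p}{\nabla^2U\,p}$. Then $P$ is analytic on $\R^{2d}$ and not identically zero on $\Gamma$, and every point of $\Gamma\cap\{P\neq0\}$ is twisted. The analytic map
\[
(q,w)\mapsto\bigl(q,\ |\nabla U|^2w-\ip{w}{\nabla U}\nabla U\bigr)
\]
on $\R^{2d}$ restricts to a submersion of $\{\nabla U\neq0\}$ onto $\Gamma$. Its composition with $P$ is a nonzero analytic function, so it has a null zero set. Hence $\Gamma\cap\{P=0\}$ is null in $\Gamma$, and the flow lines through it form a null set in $\R^{2d}$. Since $d\geq2$, almost every line avoids the countably many critical points of $U$. Such a line meets $\Gamma$ where $U$ is minimal on it. Thus almost every line contains a twisted state.
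\end{proof}

Analyticity cannot be dropped from the second claim. If $U=\frac12|q|^2$ outside the unit ball, a line at distance greater than one from the origin keeps that distance under bounces. The proof of Lemma \ref{lem:radial} then gives $\chi=0$ on these lines.

\begin{theorem}
\label{thm:ref}
Let $U$ satisfy Assumption \ref{ass} and not be spherically symmetric. Let $\lref>0$.
\begin{enumerate}
\item With isometric refreshments, $\chi>0$ almost everywhere.
\item With autoregressive refreshments, $\chi$ is almost everywhere constant. There is a constant $c>0$, depending only on $U$, such that
\[
\chi\geq c\,e^{-\lref}-\tfrac12\lref\log(1/\alpha).
\]
In particular, $\chi>0$ for fixed $\alpha$ and small $\lref$, and for fixed $\lref$ and $\alpha$ close to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply $\chi(Z_t)=\chi(Z_0)$ to paths with no jump, and then to paths whose only jump is a refreshment. This shows that $\chi$ is almost everywhere unchanged by the flow and by a refreshment. The second property makes $\chi$ a function of $(q,|p|)$ in the isometric case and of $q$ in the autoregressive case. The first property then removes the dependence on $q$.

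In the isometric case $\dref=0$, so the proof of \eqref{eq:pos} applies unchanged. The nonempty open set $\mathcal O$ is preserved by rescaling $p$, and hence $\chi>0$ for almost every speed. In the autoregressive case, Propositions \ref{prop:twist} and \ref{prop:rigid} give $h(\R^{2d})>0$. The bound follows from Proposition \ref{prop:entropy} with $c=h(\R^{2d})/(2dC_d)$.
\end{proof}

The constant $c$ is not explicit. The case $\alpha=0$, in which $J_t$ becomes singular, is not covered by our argument.

\section{Bounds of Gr\"onwall-Jacobi type}
\label{sec:app}

\subsection{An upper bound in the mean}

Although $DR$ is unbounded, bounces are rare where it is large. This gives a dimension-free substitute for the pathwise inequality of \cite{Hol}.

\begin{proposition}
Suppose that $\|\nabla^2U\|\leq L$ and that refreshments are absent or isometric. For a starting point $(q,p)$ with $p\neq0$, put $\omega=\sqrt{2L}\,|p|$ and $|(x,v)|_\omega=\omega|x|+|v|$. Then $\E|J_t\zeta|_\omega\leq e^{\omega t}|\zeta|_\omega$ for all $\zeta\in\R^{2d}$. Moreover, $\chi(q,p)\leq\sqrt{2L}\,|p|$ almost everywhere.
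\end{proposition}

\begin{proof}
The speed is constant. Write $J_t\zeta=(x_t,v_t)$. Between jumps, $|J_t\zeta|_\omega$ grows at rate at most $\omega|v_t|$, and refreshments do not change it. A bounce increases it by at most $\|B\||x_t|$, and $a_+\|B\|\leq\omega^2$ by \eqref{eq:B}. So $e^{-\omega t}|J_t\zeta|_\omega$ is a nonnegative supermartingale. This gives the first claim. The second follows because such a process is almost surely bounded.
\end{proof}

\subsection{Gradients of the semigroup}

The exponent $\chi$ describes the coupling by common thinning variables. The next example shows that exponential instability also appears in the semigroup $P_t$ itself, where no choice of coupling can remove it.

\begin{proposition}
Consider the pure BPS for $U(q)=\frac12(q_1^2+kq_2^2)$ with $k>1$, and let $f(q,p)=|(q_2,p_2)|$. The Lipschitz constant $L_t$ of $P_tf$ on the states of speed $v>0$ satisfies
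\[
\liminf_{t\to\infty}\frac1t\log L_t\geq\frac{v\log(2k-1)}{\sqrt{2\pi}} .
\]
\end{proposition}

\begin{proof}
Let $z=(0,0,v,0)$ and $\zeta=(0,1,0,0)$. The process started at $z$ stays on the first axis, so $P_tf(z)=0$. Fatou's lemma gives $L_t\geq\liminf_{\varepsilon\downarrow0}P_tf(z+\varepsilon\zeta)/\varepsilon\geq\E f(J_t\zeta)$.

The bounces occur at independent distances $s_n$ from the origin, with $\mathbb P(s_n>s)=e^{-s^2/2}$. The $n$-th excursion from the origin lasts $2s_n/v$, which has mean $\sqrt{2\pi}/v$. It acts on the variation of $(q_2,p_2/v)$ by
\[
\begin{pmatrix}1&s_n\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-2k/s_n&1\end{pmatrix}
\begin{pmatrix}1&s_n\\0&1\end{pmatrix}
=-\begin{pmatrix}2k-1&2(k-1)s_n\\2k/s_n&2k-1\end{pmatrix}.
\]
The last matrix has positive entries, so $f(J_t\zeta)\geq(2k-1)^n$ at the end of the $n$-th excursion. During the next excursion, $\log f(J_t\zeta)$ changes by at most $C(1+|\log s_{n+1}|)$, which is $o(n)$ almost surely. The law of large numbers gives the stated rate for $f(J_t\zeta)$ almost surely, and hence also for its expectation.
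\end{proof}

Since $v$ is arbitrary, this BPS satisfies no bound of the form $\operatorname{Lip}(P_tf)\leq Ce^{Ct}\operatorname{Lip}(f)$ on its full state space.

\end{document}
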